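# Products of random unitary matrices – an $N^{1/3}$ barrier to universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janik and Wieczorek showed that the eigenvalue density of a product of $M$ unitary $N\times N$ matrices $e^{i\sqrt{t/M}H_k}$ remembers only the variance of the generators when first $N$ and then $M$ tend to infinity. We ask when the whole law of the product is close, in total variation, to a heat kernel on $SU(N)$. The generators are i.i.d., traceless and unitarily invariant, $t$ is fixed, and the time of the heat kernel may be adjusted. For a fixed regular polynomial potential and $M,N\to\infty$, the threshold is $M\sim N^\alpha$, where $\alpha\in\{2,1,\frac23,\frac12,\frac25,\frac13\}$ is determined by free cumulants. Gaussian generators attain $\frac13$. No uniformly bounded generator with variance bounded below, even one tuned to $N$, succeeds with both $M$ and $2M$ factors when $1\ll M\ll N^{1/3}$.

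## 1 Introduction

A universality theorem says that certain observables forget the details of a model. In its strongest form all observables do so at once, so that the law of the matrix is close in total variation to a universal law. Wishart matrices are a familiar example. They become Gaussian in this sense only with many more than $N^3$ degrees of freedom [2], although the semicircle appears much earlier.

We study this question for the unitary diffusion of Janik and Wieczorek [1]. They multiply $M$ small random unitary matrices, send $N$ and then $M$ to infinity, and obtain the $S$-transform $e^{tm_2(z+1/2)}$, where $m_2$ is the variance of the generator. This is also the large $N$ limit of Brownian motion on the unitary group [3].

Convergence to Brownian motion at fixed $N$ is classical [4]. At $N=\infty$ there are local limit theorems [5] and, for singular values of nonunitary products, rates of convergence [6]. The fine spectral properties of Brownian motion itself are studied in [7]. We know of no earlier result determining how $M$ must grow with $N$ for the product to have the Brownian law.

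For sums of matrices a Gaussian step is exact. For products it is not, because the logarithm of a Brownian step of length $\delta$ has a fourth free cumulant $-\delta^4/720$. A generator that is merely rescaled with the step cannot imitate this power of $\delta$. The discrepancy adds up to order $M^{-3}$, and traces detect changes of order $1/N$. We prove that the resulting barrier $M\sim N^{1/3}$ holds and is attained, and we find the threshold of every regular polynomial potential.

## 2 Unitary diffusion with finitely many steps

Write $\operatorname{tr}=\frac1N\operatorname{Tr}$. Let $\mathcal H$ be the space of traceless hermitian matrices, of dimension $n=N^2-1$, with scalar product $\langle A,B\rangle=N\operatorname{Tr}AB$. The Euclidean norm on $\mathcal H$ and its tensor powers is $|\cdot|$, and the operator norm is $\|\cdot\|$. A standard Gaussian vector of $\mathcal H$, that is a traceless GUE matrix, is denoted by $G$.

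We call a random matrix *invariant* if unitary conjugation preserves its law. An invariant element of $\mathcal H$ is centered and has scalar covariance, since the adjoint representation is irreducible.

Put $D_Af(u)=\frac{d}{dr}f(ue^{irA})|_{r=0}$. Brownian motion $B_s$ on $SU(N)$ starts at $1$ and has generator $\frac12\sum_A D_A^2$, summed over an orthonormal basis. For independent copies $H_k$ of an invariant $H\in\mathcal H$ set

$$U=\prod_{k=1}^M e^{i\varepsilon H_k},\qquad \varepsilon=\sqrt{t/M},\qquad d_M=\inf_{s\ge0}d_{TV}(U,B_s).$$

Removing the traces of the generators changes the product in [1] only by a scalar phase. Throughout, $t>0$ is fixed and constants do not depend on $M$ or $N$.

**Theorem 1.** *Given $t,K>0$ there are $c,M_0>0$ such that, for every $N$ and every invariant $H\in\mathcal H$ with $\|H\|\le K$ and $E\operatorname{tr}H^2\ge1/K$,*

$$\max(d_M,d_{2M})\ge\tfrac1{25}\qquad\text{whenever }M_0\le M\le cN^{1/3}.$$

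Two step numbers appear because the law of $H$ is arbitrary and could have been built from the logarithm of one particular Brownian step.

**Theorem 2.** *Let $H=G$, $N\ge2$ and $M\ge t$. Let $\delta$ be the smaller root of $\delta-\delta^2/12=t/M$. Then*

$$d_{TV}(U,B_{M\delta})\le C(t)\,N/M^3 .$$

Now let $H$ be the traceless part of a hermitian matrix with density proportional to $e^{-N\operatorname{Tr}V}$, as in [1]. We take for $V$ a polynomial of even degree with positive leading coefficient, and assume it *regular*. This means that the equilibrium density is positive inside its support and vanishes like a square root at the edges, and that the variational inequality is strict outside the support. Several cuts are allowed.

Let $\bar\kappa_j$ be the free cumulants of the equilibrium measure. Let $q$ be the first $j\in\{3,\dots,7\}$ with $\bar\kappa_j\ne0$, and put $q=8$ if there is none.

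**Theorem 3.** *Fix a regular $V$ and let $M,N\to\infty$. Then*

$$d_M\to1\ \text{ if }\ M/N^{2/(q-2)}\to0,\qquad d_M\to0\ \text{ if }\ M/N^{2/(q-2)}\to\infty .$$

All six values of $q$ occur. The Gaussian potential has $q=8$. For $3\le q\le7$, let $u_j$ be the monic orthonormal polynomials of the semicircle law and take

$$V'=x+\lambda(u_{q+1}-u_{q-1}+u_9-u_7).$$

For small $\lambda>0$ this $V$ is strictly convex, hence regular. Its equilibrium density is $\frac1{2\pi}\sqrt{4-x^2}\,(1+\lambda u_q+\lambda u_8)$, whose moments first differ from the semicircular ones at order $q$.

We use two known facts about regular potentials [8]. First, the norm of the matrix has bounded moments, and exceeds a suitable constant $K$ with probability $O(e^{-cN})$. Second, the trace of a fixed polynomial differs from $N$ times its equilibrium average by $O(1)$ in $L^2$. Hence the free cumulants $\kappa_j(H)$ of the empirical spectral measure satisfy

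$$E|\kappa_j(H)-\bar\kappa_j|^2\le C/N^2,\qquad 2\le j\le8. \tag{1}$$

Finally, $W$ will always be Haar distributed on $SU(N)$. The Laplacian has spectral gap $1-N^{-2}$, and $W\mapsto WQW^*$ is $2\|Q\|$-Lipschitz. So for fixed $Q\in\mathcal H$,

$$\operatorname{Var}f(WQW^*)\le9\|Q\|^2\,E|\nabla f(WQW^*)|^2. \tag{2}$$

## 3 The logarithm of a Brownian step

Both the lower and the upper bounds start from one identity. It is a form of the wrapping formula for the heat kernel [9], and its free counterpart for positive operators appears in [10].

Let $R$ be diagonal with entries $(N+1-2j)/2N$, $1\le j\le N$. Since $|R|^2=n/12$, the covariance of $WRW^*$ is $\frac1{12}I$.

**Lemma 1.** *Let $Z=\sqrt\delta\,G+i\delta\,WRW^*$, with $G$ and $W$ independent. Then $EF(B_\delta)=EF(e^{iZ})$ for every polynomial $F$ in the matrix entries.*

*Proof.* Both matrices are invariant and have determinant one, so we may take $F$ to be an irreducible character $\chi$. Let $\varrho=NR$, and let $\ell$ be the highest weight plus $\varrho$, written as a traceless diagonal matrix.

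Put $I_\ell(X)=Ee^{\operatorname{Tr}XW\ell W^*}$. The Weyl and Harish-Chandra formulas give $\chi(e^X)I_\varrho(X)=\chi(1)I_\ell(X)$. For real $a$, a Gaussian shift and invariance then yield

$$E\chi(e^{aG+a^2R})=e^{-a^2\operatorname{Tr}\varrho^2/2N}E\big[\chi(e^{aG})I_\varrho(aG)\big]=\chi(1)\,e^{a^2(\operatorname{Tr}\ell^2-\operatorname{Tr}\varrho^2)/2N}.$$

Both ends are entire in $a$. At $a=i\sqrt\delta$ they equal $E\chi(e^{iZ})$ and $E\chi(B_\delta)$. ∎

Let $\mathsf g$ be standard semicircular, and let $\mathsf r$ be uniform on $[-\frac12,\frac12]$ and free from $\mathsf g$. Sending $N\to\infty$ and using [3], we find that

$$\exp i(\sqrt\delta\,\mathsf g+i\delta\,\mathsf r)\quad\text{has $S$-transform}\quad e^{\delta(z+1/2)}. \tag{3}$$

The odd free cumulants of $\mathsf r$ vanish, while $\kappa_2(\mathsf r)=\frac1{12}$ and $\kappa_4(\mathsf r)=\frac1{80}-\frac2{144}=-\frac1{720}$.

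## 4 The $S$-transform as a test

For the universal law $\log S$ is linear at every time. Its nonlinear part therefore tests against all heat kernels at once.

Given moments $a=(a_1,\dots,a_8)$ with $a_1\ne0$, put $\psi(w)=\sum a_jw^j$ and $S(z)=\frac{1+z}z\psi^{-1}(z)$. Let $\Lambda(a)\in\mathbb C^6$ consist of the coefficients of $z^2,\dots,z^7$ in $\log S$. It is a polynomial in $a$ and $1/a_1$, and it is additive under free multiplicative convolution $\boxtimes$ [11].

For a matrix $u$ write $\mathbf m(u)=(\operatorname{tr}u,\dots,\operatorname{tr}u^8)$ and $\Lambda(u)=\Lambda(\mathbf m(u))$.

### A single factor

For $Q\in\mathcal H$ define $v=(v_3,\dots,v_8)$ by

$$v_j=\varepsilon^j\kappa_j(Q)\quad(j\neq4),\qquad v_4=\varepsilon^4\kappa_4(Q)+\frac{\varepsilon^8\kappa_2(Q)^4}{720}. \tag{4}$$

**Lemma 2.** *There is a fixed invertible matrix $L$ such that, for small $\varepsilon$ and uniformly in $\|Q\|\le K$,*

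$$\Lambda(e^{i\varepsilon Q})=Lv+O(\varepsilon^2|v|+\varepsilon^9).$$

*Proof.* For $k=(k_2,\dots,k_8)$ let $m_l(k)$ be the moments with free cumulants $0,k_2,\dots,k_8$. Set

$$a_j(k)=\sum_{l=0}^8\frac{(ij)^l}{l!}m_l(k),\qquad \Psi(k)=\Lambda(a(k)).$$

The function $\Psi$ is analytic near $0$. For $k_l=\varepsilon^l\kappa_l(Q)$, Taylor's formula gives $\Lambda(e^{i\varepsilon Q})=\Psi(k)+O(\varepsilon^9)$.

Choose the small $\delta$ with $\delta-\delta^2/12=k_2$, and let $\beta$ be the free cumulants of $\sqrt\delta\,\mathsf g+i\delta\,\mathsf r$. This operator has norm $O(\varepsilon)$, so (3) gives $\Psi(\beta)=O(\varepsilon^9)$. Moreover $k-\beta=(0,v)+O(\varepsilon^{10})$, and both $k$ and $\beta$ are $O(\varepsilon^2)$. The expansion follows with $Lv=\Psi'(0)(0,v)$.

To compute $L$, put $w=z/(1+z)$, so that $\sum_{j\ge1}w^j=z$ and $w\partial_w=z(1+z)\partial_z$. To first order in $k$, and through order $z^7$,

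$$\log S=-\frac{\sum_j(a_j-1)w^j}{z(1+z)}=-\sum_{l=2}^8\frac{i^lk_l}{l!}\,\frac{\big(z(1+z)\partial_z\big)^l z}{z(1+z)} .$$

The $l$-th term is a polynomial of degree $l-1$ with leading coefficient $-i^lk_l$. Thus $L$ is triangular with nonzero diagonal. ∎

The order $\varepsilon^8$ can be checked by hand. The universal law obeys $a_2/a_1^2=1+2\log a_1$. A semicircular step has $a_j=J_1(2j\varepsilon)/j\varepsilon$, and for it the two sides differ by $\varepsilon^8/1440+O(\varepsilon^{10})$.

### The whole product

Next we need additivity of $\Lambda$ at finite $N$, with an error that does not grow with $M$.

**Lemma 3.** *Let $H_k=W_kQ_kW_k^*$, with independent $W_k$ and fixed $Q_k\in\mathcal H$, $\|Q_k\|\le K$. Put $c_0=\frac12e^{-tK^2}$. For $M\ge M_0$ and $0<\eta\le1$, with probability at least $1-C/(N\eta)^2$,*

$$|\operatorname{tr}U|\ge c_0,\qquad\Big|\Lambda(U)-\sum_k\Lambda(e^{i\varepsilon Q_k})\Big|\le\eta .$$

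*Also $P\big(|\operatorname{tr}B_s|\ge c_0,\ |\Lambda(B_s)|>\eta\big)\le C/(N\eta)^2$, uniformly in $s\ge0$.*

*Proof.* We may assume $N\ge8$. Let $x_k$ be the vector $\mathbf m$ of the product of the first $k$ factors. It is $C\varepsilon/N$-Lipschitz in each generator. By (2) and tensorization, $E|x_k-Ex_k|^2\le C/N^2$.

The Weingarten expansion [12] gives, for arbitrary matrices $A,B$,

$$E\,\mathbf m(AWBW^*)=\Pi_N(\mathbf m(A),\mathbf m(B)).$$

Here $\Pi_N(a,b)$ is a polynomial of bounded degree whose coefficients are those of $a\boxtimes b$ up to $O(N^{-2})$. Taking $B=1$ shows that $\Pi_N(a,\mathbf 1)=a=a\boxtimes\mathbf 1$ identically.

Since $Q_k$ is traceless, $b_k=\mathbf m(e^{i\varepsilon Q_k})=\mathbf 1+O(\varepsilon^2)$. Hence, as polynomials in $a$,

- $\Pi_N(a,b_k)-a$ has coefficients $O(\varepsilon^2)$;
- $\Pi_N(a,b_k)-a\boxtimes b_k$ has coefficients $O(\varepsilon^2/N^2)$.

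Expanding around $Ex_{k-1}$ and using the variance bound, we get

$$Ex_k=(Ex_{k-1})\boxtimes b_k+O(\varepsilon^2/N^2).$$

All moment vectors involved lie in the unit polydisc, where $a\mapsto a\boxtimes b_k$ is $(1+C\varepsilon^2)$-Lipschitz. Since $M\varepsilon^2=t$, iteration gives

$$E|\mathbf m(U)-a|^2\le C/N^2,\qquad a=b_1\boxtimes\dots\boxtimes b_M . \tag{5}$$

The constant is uniform for bounded $t$, and $|a_1|\ge(1-\varepsilon^2K^2/2)^M\ge2c_0$. On the polydisc $\Lambda$ is Lipschitz away from $a_1=0$, so Chebyshev's inequality proves the first claim.

For the second claim, consider first $s\le s_0$, with $s_0$ fixed below. Take $t=s$ and $Q_k=\sqrt{12}R$ in (5), and let $M\to\infty$ at fixed $N$. Then $U\to B_s$ in law [4], and $\Lambda(a)=O(M\varepsilon^3)\to0$ by Lemma 2. So (5) holds for $B_s$ with a vector $a$ such that $\Lambda(a)=0$ and $|a_1|$ is bounded below. Chebyshev's inequality applies again.

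For larger $s$ use

$$E\operatorname{tr}B_s=e^{-s(1-N^{-2})/2},\qquad E|\operatorname{tr}B_s|^2=e^{-s}+(1-e^{-s})/N^2 .$$

The variance is at most $N^{-2}$, and we choose $s_0$ so that the mean is below $c_0/2$ for $s>s_0$. ∎

Now let $H$ be invariant with $\|H\|\le K$, and put $\xi_k=\Lambda(e^{i\varepsilon H_k})$. Condition on the spectra of the generators and test with the event $\{|\operatorname{tr}u|\ge c_0,\ |\Lambda(u)|>\eta\}$. Lemma 3 gives

$$P\Big(\Big|\sum_{k\le M}\xi_k\Big|>2\eta\Big)\le d_M+\frac C{(N\eta)^2}. \tag{6}$$

### The barrier: proof of Theorem 1

Suppose that $d_M$ and $d_{2M}$ are both below $1/25$. Take $\eta=C_1/N$, with $C_1$ so large that the last term of (6) is at most $0.01$. We have $\eta\le1$ if $M_0/c$ is large enough. Build both products from the same sequence $H_k$, and use primes for the step $\varepsilon'=\varepsilon/\sqrt2$.

For partial sums $\Sigma_j$ of i.i.d. vectors, Montgomery-Smith's inequality [13] states that

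$$P\Big(\max_{j\le m}|\Sigma_j|>30x\Big)\le9\,P(|\Sigma_m|>x).$$

By (6), with probability at least $1-2\cdot0.45=0.1$, all partial sums of the $\xi_k$ and of the $\xi'_k$ up to index $M$ are bounded by $60\eta$. By Chebyshev's inequality, $\frac1M\sum_{k\le M}\kappa_2(H_k)\ge\frac1{2K}$ with probability at least $0.95$ if $M_0$ is large. Fix an outcome with both properties.

Let $v^{(k)}$ be the vector (4) for $H_k$. Since $|\xi_k|\le120\eta$, Lemma 2 gives $|v^{(k)}|\le C(\eta+\varepsilon^9)$. Summing the expansion in Lemma 2 and using $M\varepsilon^2=t$, we obtain

$$\Big|\sum_{k\le M}v^{(k)}\Big|\le C(\eta+M\varepsilon^9).$$

The same holds for $v'^{(k)}$. We now eliminate the fourth cumulant:

$$v_4^{(k)}-4v_4'^{(k)}=\frac{\varepsilon^8\kappa_2(H_k)^4}{960}.$$

Summing and using Jensen's inequality yields $M\varepsilon^8\le C(N^{-1}+M\varepsilon^9)$. For large $M_0$ this forces $N\le C'M^3$, which is false when $c$ is small. ∎

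### A fixed potential below its threshold

We prove the first half of Theorem 3. Its hypothesis says $1/N=o(\varepsilon^{q-2})$, so eventually $M\le N^2$. Conditioning each generator on $\|H_k\|\le K$ therefore changes $d_M$ by $o(1)$, and it preserves (1).

Let $\bar v$ be (4) with the cumulants $\bar\kappa_j$. Then $|\bar v|$ is of exact order $\varepsilon^q$. The lower bound comes from $\bar v_q$ when $q\le7$, and from $\bar v_4$ when $q=8$. By (1), $E|v^{(k)}-\bar v|\le C\varepsilon^3/N=o(\varepsilon^{q+1})$. Lemma 2 gives

$$E\Big|\sum_k\xi_k-ML\bar v\Big|=O(M\varepsilon^{q+1}).$$

Take $\eta=\frac14M|L\bar v|$ in (6). Then $\eta\to0$, $N\eta\to\infty$, and the left side tends to one. Hence $d_M\to1$. ∎

## 5 The diffusion above the threshold

It remains to show that no observable does better than traces. We compare single steps on smooth functions, and then show that the other factors supply the smoothness. For a function on $\mathcal H$ put

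$$\|\Phi\|_*=\max_{1\le j\le8}\ \sup_x|\nabla^j\Phi(x)|.$$

### Comparison with a Gaussian generator

Part (a) of the next lemma is a cumulant expansion whose remainder is controlled by a Poincaré inequality, in the spirit of [14]. Part (b) quantifies the known relation between cumulants of matrix entries and free cumulants [15].

**Lemma 4.** *Let $X\in\mathcal H$ be bounded and invariant, with covariance $\sigma^2I$ and classical cumulant tensors $\mathcal C_j$.*

*(a) If $\operatorname{Var}f(X)\le h^2E|\nabla f(X)|^2$ for all smooth $f$, then*

$$|E\Phi(X)-E\Phi(\sigma G)|\le C\|\Phi\|_*\Big(\sum_{j=3}^7|\mathcal C_j|+Nh^8\Big).$$

*(b) If $X=WQW^*$, then $|\mathcal C_j|\le C\big(N|\kappa_j(Q)|+\|Q\|^j\big)$ for $3\le j\le7$.*

*Proof.* Define the symmetric Appell tensors $\mathcal A_j$ by

$$\frac{e^{\langle a,x\rangle}}{Ee^{\langle a,X\rangle}}=\sum_j\frac{\langle a^{\otimes j},\mathcal A_j(x)\rangle}{j!}.$$

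The generating function gives two identities.

1. For a symmetric tensor $T$, the mean of $\nabla^l\langle T,\mathcal A_j\rangle$ at $X$ is $j!\,T$ if $l=j$, and zero otherwise.
2. $E[\mathcal A_j(X)\otimes\mathcal A_l(X)]$ is the sum of products of cumulants over those partitions of the $j+l$ slots in which every block meets both groups. In particular $E[X\otimes\mathcal A_l(X)]=\mathcal C_{l+1}$.

Iterating the Poincaré inequality gives

$$E|r(X)|^2\le h^{2p}E|\nabla^pr(X)|^2\quad\text{if }E\nabla^lr(X)=0\text{ for }0\le l<p. \tag{7}$$

(a) For a vector field $g$, apply (7) with $p=7$ to $r=g-\sum_{l\le6}\langle E\nabla^lg(X),\mathcal A_l\rangle/l!$. Since $E|X|^2\le N^2h^2$,

$$\Big|E\langle X,g(X)\rangle-\sum_{l=1}^6\frac{\langle\mathcal C_{l+1},E\nabla^lg(X)\rangle}{l!}\Big|\le Nh^8\sup|\nabla^7g| .$$

Differentiate $E\Phi(X\sin\alpha+\sigma G\cos\alpha)$ in $\alpha$, with $G$ independent of $X$. Use the last bound, conditionally on $G$, for $g(x)=(\nabla\Phi)(x\sin\alpha+\sigma G\cos\alpha)$. By Gaussian integration by parts, the term $l=1$ cancels the contribution of $G$. Integration over $[0,\pi/2]$ proves (a).

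(b) We may assume that $\|Q\|=1$ and that $N$ is large. By (2) and (7), $E[\mathcal A_j\otimes\mathcal A_l]$ has bounded norm as a bilinear form between its two groups of slots. By identity 2, it equals $\mathcal C_{j+l}$ plus tensor products of such forms built from lower cumulants. Induction shows that for every splitting of the slots into two nonempty groups,

$$|\langle\mathcal C_j,T\otimes T'\rangle|\le C|T||T'|. \tag{8}$$

Splitting off one slot gives a form of rank at most $n$, so $|\mathcal C_j|\le CN$.

View $\mathcal C_j$ as an operator on $(\mathbb C^N)^{\otimes j}$. By Schur–Weyl duality, $\mathcal C_j=\sum_{\pi\in S_j}c_\pi e_\pi$, where $e_\pi=N^{-j}[\pi]$ and $[\pi]$ permutes the factors. Writing $\#$ for the number of cycles, we have $\langle e_\pi,e_\tau\rangle=N^{\#(\pi^{-1}\tau)-j}$. This Gram matrix is $I+O(1/N)$, so $c_\pi=\langle e_\pi,\mathcal C_j\rangle+O(1)$.

If $\#\pi\ge2$, then $e_\pi$ is a tensor product and (8) gives $c_\pi=O(1)$. By symmetry the full cycles share one coefficient $Nk_j$, with $k_j=O(1)$.

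Let $\gamma=(1\,2\cdots j)$ and expand $\operatorname{tr}Q^j=N^{-1}\operatorname{Tr}([\gamma^{-1}]EX^{\otimes j})$ in cumulants. The tensor $e_\pi$ contributes

$$N^{\#(\gamma^{-1}\pi)-j-1}\le N^{-\#\pi},$$

with equality exactly for the permutations associated with noncrossing partitions [11]. Therefore

$$\operatorname{tr}Q^j=\sum_{\mathcal P\in NC(j)}\ \prod_{b\in\mathcal P}k_{|b|}+O(1/N).$$

By induction $k_j=\kappa_j(Q)+O(1/N)$, which proves (b). ∎

We shall also need to change the variance. By the heat equation, the function $\varphi(y)=E\Phi(\sqrt y\,G)$ satisfies

$$|\varphi'|\le N\|\Phi\|_*,\qquad|\varphi''|\le N^2\|\Phi\|_*. \tag{9}$$

### Comparison with a Brownian step

From now on $M$ is large, $N\le M^3$, and $\delta$ is the small root of $\delta-\delta^2/12=\varepsilon^2$. The Ricci curvature of $SU(N)$ is nonnegative, so its heat semigroup satisfies [16, Theorem 4.7.2]

$$s|DP_sf|^2\le P_s(f^2)-(P_sf)^2\le sP_s|Df|^2. \tag{10}$$

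**Lemma 5.** *If $F$ is smooth on $SU(N)$, $|F|\le1$ and $\Phi(x)=F(e^{ix})$, then*

$$|EF(B_\delta)-E\Phi(\varepsilon G)|\le C(1+\|\Phi\|_*)N\varepsilon^8 .$$

*Proof.* Call a quantity negligible if it is $O(\delta^p)$ for every $p$. Since $N\le M^3$, this property survives multiplication by powers of $N$.

Inversion is polynomial on $SL_N(\mathbb C)$, so Lemma 1 gives

$$E\|B_\delta-1\|^{2p}\le E\operatorname{Tr}(2-B_\delta-B_\delta^{-1})^p=E\operatorname{Tr}(2-2\cos Z)^p\le C_pN\delta^p. \tag{11}$$

Fix a real Lipschitz function $\phi$ on the circle with $\phi(e^{i\theta})=\theta$ for $|\theta|\le1$. Let $Y=\phi(B_\delta)$, and let $\Theta$ be its traceless part. A Lipschitz function of unitary matrices is Lipschitz in the Hilbert–Schmidt norm. By (10), Lemma 4(a) therefore applies to $\Theta$ with $h=C\sqrt\delta$.

Let $p_m$ be the Taylor polynomial of degree $m$ of $-i\log z$ at $z=1$. Then

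$$\|p_m(B_\delta)-Y\|\le C_m\|B_\delta-1\|^{m+1},\qquad\|p_m(e^{iZ})-Z\|\le C_m\|Z\|^{m+1}e^{m\|Z\|}.$$

Here $\|Z\|\le\sqrt\delta(\|G\|+1)$, and $\|G\|$ has bounded exponential moments. By Lemma 1, $p_m(B_\delta)$ and $p_m(e^{iZ})$ have the same moment tensors. Since $m$ is arbitrary, $EY^{\otimes j}-EZ^{\otimes j}$ is negligible for $j\le7$.

In particular $E(\operatorname{Tr}Y)^2$ is negligible. When $\|B_\delta-1\|\le\frac12$ we have $e^{iY}=B_\delta$, and so $\operatorname{Tr}Y\in2\pi\mathbb Z$. Together with (11), this shows that $e^{i\Theta}=B_\delta$ outside an event of negligible probability.

Up to negligible errors the cumulants of $\Theta$ are those of $Z$. These are $\varepsilon^2I$ at order two and $(i\delta)^j\mathcal C_j(WRW^*)$ at orders $3\le j\le7$. The odd ones vanish because $-R$ is conjugate to $R$. The even ones are $O(N\delta^4)$ by Lemma 4(b). Lemma 4(a) and (9) finish the proof. ∎

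### Smoothing by the other factors

Assume that $H$ has a smooth positive density $p$ on $\mathcal H$, with

$$E|\nabla\log p(H)|^2\le CN^2,\qquad E\|H\|^8\le C. \tag{12}$$

This holds for $G$ and for our potentials. Indeed, if $\hat H$ is the matrix before its trace is removed, then $-\nabla\log p(H)$ is the conditional expectation of the traceless part of $V'(\hat H)$. Moreover $|V'(\hat H)|^2=N^2\operatorname{tr}V'(\hat H)^2$.

**Lemma 6.** *Under (12) there is an invariant $\tilde U\in SU(N)$ with $d_{TV}(\tilde U,e^{i\varepsilon H})\le C\varepsilon^8$ such that $Tf(u)=Ef(u\tilde U)$ satisfies*

$$|DT^mf|^2\le\frac C{m\varepsilon^2}\,T^m(f^2),\qquad m\ge1.$$

*Proof.* Let $\omega(x)=\min\{1,(2-2\varepsilon\|x\|)_+\}$. Let $\tilde H$ have density proportional to $\omega^2p$, and put $\tilde U=e^{i\varepsilon\tilde H}$. Markov's inequality gives the total variation bound. Since $|\nabla\omega|\le2\varepsilon$, the new density still satisfies (12).

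On $\|x\|\le1$ the map $x\mapsto e^{ix}$ is injective, and its differential has singular values in $[\frac12,1]$. In terms of the eigenvalues of $x$, its Jacobian is

$$J(x)=\prod_{a<b}\Big(\frac{\sin((x_a-x_b)/2)}{(x_a-x_b)/2}\Big)^2 .$$

Each $\partial_a\log J$ is $O(N)$, so $|\nabla\log J|^2\le N^{-1}\sum_a(\partial_a\log J)^2\le CN^2$. Thus $\tilde U$ has a Lipschitz density $\tilde p$ with respect to Haar measure, and its score $\zeta=-D\log\tilde p$ obeys $E|\zeta(\tilde U)|^2\le CN^2/\varepsilon^2$. The score is invariant, hence centered with scalar covariance. It follows that

$$E\langle\zeta(\tilde U),A\rangle^2\le C|A|^2/\varepsilon^2 .$$

We now use a discrete version of Bismut's integration by parts. By invariance $Tf(u)=Ef(\tilde Uu)$, so $T$ commutes with $D_A$. Take independent copies $\tilde U_k$, and let $A_k$ be $A$ conjugated by $\tilde U_{k+1}\cdots\tilde U_m$. Moving the derivative to the $k$-th factor gives, for every $k$,

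$$D_AT^mf(u)=E\big[f(u\tilde U_1\cdots\tilde U_m)\,\langle\zeta(\tilde U_k),A_k\rangle\big].$$

The variables $\langle\zeta(\tilde U_k),A_k\rangle$ are reverse martingale differences, and so are orthogonal. Average over $k$ and apply Cauchy–Schwarz. ∎

### Replacing the factors one by one

By the Peter–Weyl theorem, total variation can be tested on real matrix coefficients $f$ of finite-dimensional representations, with $|f|\le1$. The operators $T$ and $P_\delta$ preserve this class. They commute with each other and with $D$, so

$$T^Mf-P_\delta^Mf=\sum_{k=0}^{M-1}(T-P_\delta)F_k,\qquad F_k=T^kP_\delta^{M-1-k}f .$$

Put $m=\lfloor(M-1)/16\rfloor$. Each $F_k$ contains eight blocks $T^m$ or eight blocks $P_\delta^m$. Apply Lemma 6 or (10) componentwise, using one block per derivative. This gives $|D^jF_k|\le C$ for $j\le8$.

Passing to exponential coordinates costs nothing. Let $\Phi(x)=F_k(e^{ix})$ and $A(s)=e^{-isx}Ae^{isx}$. The Dyson series in the representation gives

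$$\nabla^j\Phi(x)[A,\dots,A]=j!\int_{1\ge s_1\ge\dots\ge s_j\ge0}\big(D_{A(s_1)}\cdots D_{A(s_j)}F_k\big)(e^{ix})\,ds .$$

So $\nabla^j\Phi(x)$ is an average of orthogonal transforms of $D^jF_k(e^{ix})$, and $\|\Phi\|_*\le C$. Lemmas 5 and 6 now yield

$$d_{TV}(U,B_{M\delta})\le CM\Big(N\varepsilon^8+\sup_{\|\Phi\|_*\le1}|E\Phi(\varepsilon H)-E\Phi(\varepsilon G)|\Big). \tag{13}$$

For $H=G$ the supremum vanishes. This proves Theorem 2, whose bound is trivial when $M$ is bounded or $N>M^3$. ∎

For the second half of Theorem 3, note that eventually $N\le M^3$. Our constants are locally uniform in $t>0$, so we may rescale $H$ and $t$ to make $E|H|^2=n$.

Given its spectrum, $H$ has covariance $(|H|^2/n)I$. By (1), the scalar $|H|^2/n$ has variance $O(N^{-2})$, and its mean is one. Apply Lemma 4 to $\varepsilon H$ conditionally on the spectrum, using (2). Then use Taylor's formula and (9) to replace the random variance by its mean, at a cost $O(\varepsilon^4)$. The supremum in (13) is at most

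$$C\sum_{j=3}^7\varepsilon^j\big(N\,E|\kappa_j(H)|+1\big)+CN\varepsilon^8\le C(N\varepsilon^q+\varepsilon^3),$$

by (1) again. Hence

$$d_M\le C\big(NM^{1-q/2}+M^{-1/2}\big),$$

which tends to zero. This completes the proof of Theorem 3. ∎

## 6 Discussion

For regular polynomial potentials, the universality of [1] extends from the eigenvalue density to the whole matrix in $SU(N)$ once $M\gg N^{2/(q-2)}$. Every event then has asymptotically the same probability as under a heat kernel. This includes events on the $N^{-3/4}$ scale near $\theta=\pi$ at the critical time. For $1\ll M\ll N^{2/(q-2)}$, the first eight traces already separate the product from every heat kernel. Making the generator more nearly semicircular helps up to its seventh free cumulant and no further.

Several questions remain open. We have not determined the limit of $d_M$ when $M$ is comparable to the threshold, and this limit may be sensitive to the closing of the spectral gap. Our barrier also assumes invariant, identically distributed generators. It would be interesting to know whether a periodic sequence of different potentials, or a noninvariant generator, can overcome it.

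## References

[1] R. A. Janik, W. Wieczorek, *Multiplying unitary random matrices – universality and spectral properties*, arXiv:math-ph/0312043.

[2] S. Bubeck, J. Ding, R. Eldan, M. Rácz, Random Struct. Alg. **49** (2016) 503; T. Jiang, D. Li, J. Theor. Probab. **28** (2015) 804.

[3] P. Biane, Fields Inst. Commun. **12** (1997) 1.

[4] D. Wehn, Proc. Natl. Acad. Sci. USA **48** (1962) 791.

[5] M. Anshelevich, J.-C. Wang, P. Zhong, arXiv:1312.2487.

[6] M. Banna, N. Gilliers, P.-L. Tseng, arXiv:2505.18348.

[7] T. Lévy, M. Maïda, arXiv:0905.3282; A. Adhikari, B. Landon, arXiv:2202.06714.

[8] L. Pastur, M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices*, AMS, 2011, Chapter 11; M. Shcherbina, arXiv:1205.7062, Theorem 2 and the discussion following it.

[9] A. H. Dooley, N. J. Wildberger, Funct. Anal. Appl. **27** (1993) 21; D. G. Maher, arXiv:1005.4746.

[10] K.-P. Ho, *Central limit for the product of free random variables* (2011); M. Auer, M. Voit, *An explicit formula for free multiplicative Brownian motions via spherical functions* (2025).

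[11] A. Nica, R. Speicher, *Lectures on the Combinatorics of Free Probability*, Cambridge, 2006, Lectures 18 and 23.

[12] B. Collins, P. Śniady, Commun. Math. Phys. **264** (2006) 773.

[13] S. Montgomery-Smith, Probab. Math. Statist. **14** (1993) 281; V. de la Peña, E. Giné, *Decoupling*, Springer, 1999, Theorem 1.1.5.

[14] A. D. Barbour, Probab. Theory Relat. Fields **72** (1986) 289; M. Fathi, Studia Math. **256** (2021) 241.

[15] B. Collins, J. Mingo, P. Śniady, R. Speicher, Doc. Math. **12** (2007) 1.

[16] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
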